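\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of efficiency for the one-step corrected\\
projected stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary and self-contained proof is given of a theorem of Brouste and
Esstafa: one Fisher scoring step makes the projected stochastic gradient descent
asymptotically efficient. It rests on one geometric series and one Taylor
inequality, and calls on no theorem of stochastic approximation. The regularity
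used implicitly in the original proof is stated and weakened, and an example shows
that a Lipschitz Fisher information cannot replace it.
\end{abstract}

\section{Introduction}

The Robbins--Monro algorithm \cite{RM51}, run on the loglikelihood with steps
$i^{-r}$, $1/2<r<1$, estimates a parameter in a single pass over $n$ observations.
Its error is of order $n^{-r/2}$ instead of $n^{-1/2}$ \cite{C54,F68}, and the same
holds for its projected version \cite{KY03}.

The loss can be repaired by the one-step procedure of Le Cam \cite{LC56}, which is
known to tolerate initial errors of order $o(n^{-1/4})$ in smooth models (see
\cite{KM16,L15} and the references therein). Brouste and Esstafa
\cite[Theorem~1]{BE23} combined the two methods and obtained an asymptotically
efficient estimator. Their proof imports a tightness theorem from
\cite[Section~10.4]{KY03}, derives consistency from a uniform law of large numbers,
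and derives normality from a separate analysis of an integrated empirical Hessian.

In this paper, we prove the theorem, together with the imported tightness result,
in about one page. The main simplification is to look only at the second half of
the run. There the iterates stay close to the true value with probability tending
to one, and the step is constant up to a factor of two, so that the rate is read off
a geometric series. A single Taylor inequality then gives both strong consistency
and asymptotic normality. The only limit theorems needed are the ordinary law of
large numbers, the central limit theorem for the score and Slutsky's lemma.

Section~\ref{sec:notations} sets the notations and describes the closest earlier
arguments. The assumptions and the theorem are stated in Section~\ref{sec:main}.
Section~\ref{sec:examples} tests the assumptions on examples. The whole proof is in
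Appendix~\ref{app:OS}; Appendix~\ref{app:CE} only verifies a counterexample.

\section{Notations}\label{sec:notations}

Let $X_1,X_2,\ldots$ be independent with common density $f(\cdot,\vartheta)$, taken
from a family $f(\cdot,u)$ indexed by an open set $\Theta\subset\R^p$. We write
$\Es=\Es_\vartheta$, $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of vectors and
matrices, and $\Longrightarrow$ for convergence in law. The score, the Hessian at
the true value and the Fisher information are
\[
s(x,u)=\nabla_u\log f(x,u),\qquad
H(x)=\nabla^2_{u,u}\log f(x,\vartheta),\qquad
\I(u)=-\Es_u\nabla^2_{u,u}\log f(X_1,u).
\]
We put $S_n(u)=\frac1n\sum_{i=1}^n s(X_i,u)$ and $H_n=\frac1n\sum_{i=1}^nH(X_i)$.

Let $\Pi_K$ be the Euclidean projection onto a compact box $K\subset\Theta$.
Starting from a value $\vartheta_0$ independent of the sample, the descent is
\begin{equation}\label{eq:SGD}
\vartheta_{i+1}=\Pi_K\left[\vartheta_i+\gamma_iY_i\right],\qquad
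Y_i=s(X_{i+1},\vartheta_i),
\end{equation}
with $\gamma_i=i^{-r}$, $r\in(1/2,1)$, and an arbitrary first step $\gamma_0$.
Conditional expectation given $\vartheta_0,Y_0,\ldots,Y_{i-1}$ is denoted by $\Es_i$.

Two lines of earlier work supply ideas for the proof.

\subsection{Rate of the descent}

The recursion for the squared error of a projected descent is classical (see
\cite{NJLS09}). Its restriction to the event that the iterates remain near the
target appears in \cite[Section~10.4]{KY03}, for a general Hurwitz drift, and in
\cite[Theorem~4]{MHKC20}, which is the closest to our argument. Such recursions have
time-dependent coefficients and are usually solved by Chung's lemma \cite{C54}, or
by unrolling them and splitting the resulting sum at $n/2$ \cite{BM11}. We borrow
the time $n/2$, but we start the localization there. This one choice makes the
coefficients constant and the exceptional event negligible.

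\subsection{Correction of a slow initial guess}

Linearizing the score and applying Slutsky's lemma is the standard plan for
one-step estimators, and we keep it. In \cite[Theorem~1]{KM16} it is carried out for
Markov sequences, with square integrable envelopes for three derivatives of the
loglikelihood. In \cite[Theorem~4 and Remark~5]{L15} it is carried out under the
hypotheses that the initial error is $o_\Ps(n^{-1/4})$ and the error of the empirical
Hessian is $O_\Ps(n^{-1/4})$. Here these two rates are proved.

\section{One-step correction}\label{sec:main}

The estimator of \cite{BE23} is
\begin{equation}\label{eq:OS}
\vartheta_n^*=\vartheta_n+\I(\vartheta_n)^{-1}S_n(\vartheta_n),
\end{equation}
with any convention when $\I(\vartheta_n)$ is singular. Of the five assumptions
listed in \cite{BE23} we need three, and we keep their labels.
\begin{enumerate}
\item[A.1] The point $\vartheta$ is interior to $K$, and $\vartheta_n\to\vartheta$
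almost surely.
\item[A.3] For some constant $C$ and small $\rho>0$, we have $\Es_i|Y_i|^2\le C$
almost surely on $\{|\vartheta_i-\vartheta|\le\rho\}$, for every $i$.
\item[A.5] For some constant $L$, we have $\|\I(u)-\I(v)\|\le L|u-v|$ on $\Theta$.
\end{enumerate}
The model is also taken to be regular in \cite{BE23}, in a sense which is not
specified there. The following is enough.
\begin{enumerate}
\item[R.1] The score $s(X_1,\vartheta)$ is centered, and its covariance is the
invertible matrix $\I(\vartheta)=-\Es H(X_1)$.
\item[R.2] There is a function $B$ with $\Es B(X_1)<\infty$ such that, for small
$\rho>0$ and almost every $x$,
\[
|s(x,\vartheta+h)-s(x,\vartheta)-H(x)h|\le B(x)|h|^2,\qquad |h|\le\rho .
\]
\item[R.3] Either (a) $\Es\|H(X_1)\|^2<\infty$, or (b) $\Es|s(X_1,u)|^2$ is bounded
for $u$ near $\vartheta$.
\end{enumerate}

\begin{remark}\label{rem:reg}
These conditions record what is used in \cite[Appendix~A]{BE23}. Condition R.1
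gives the central limit theorem for the score. Condition R.3(a) is the convergence of
$H_n$ at rate $\sqrt n$, invoked for the second term of the last decomposition in that
proof. The third term of that decomposition is bounded by a constant times
$|\vartheta_n-\vartheta|$; after multiplication by $\vartheta_n-\vartheta$, this is the
sample average of R.2 with a constant $B$. That bound is attributed to A.5 in
\cite{BE23}, but it is a separate hypothesis (see Proposition~\ref{prop:CE}).
Cram\'er's usual condition, an integrable envelope for the third derivatives of
$\log f$, implies R.2.
\end{remark}

\begin{remark}
Alternative R.3(b) goes beyond the original proof. It is simply A.3 required at every
point near $\vartheta$, and not only along the iterates. In this case no second moment
of the Hessian is needed.
\end{remark}

The rate of the initial guess, which \cite{BE23} quotes from \cite{KY03}, comes first.

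\begin{prop}\label{prop:SGD}
Under A.1, A.3, R.1 and R.2, we have $\vartheta_n-\vartheta=O_\Ps(n^{-r/2})$.
\end{prop}

The main result holds in every dimension and for every $r\in(1/2,1)$.

\begin{theorem}\label{thm:OS}
In a model satisfying R.1--R.3, assume A.1, A.3 and A.5. Then
$\vartheta_n^*\to\vartheta$ almost surely, and
\begin{equation}\label{eq:main}
\sqrt n\,(\vartheta_n^*-\vartheta)
=\I(\vartheta)^{-1}\sqrt n\,S_n(\vartheta)+o_\Ps(1)
\Longrightarrow\N\big(0,\I(\vartheta)^{-1}\big).
\end{equation}
\end{theorem}

\begin{proof}
Both statements are proved in Appendix~\ref{app:OS}.
\end{proof}

\section{Examples}\label{sec:examples}

In the Gamma model simulated in \cite{BE23}, the Hessian of $\log f(x,u)$ is a smooth
function of $u$ alone, and R.1--R.3 hold with a constant $B$. The information is
only locally Lipschitz on $(0,\infty)^2$. This is enough, since the proof uses A.5
only near $\vartheta$.

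In the exponential model with rate $u$, the sample mean $\overline X_n$ satisfies the
exact identity
\[
\vartheta_n^*-1/\overline X_n=-\overline X_n\big(\vartheta_n-1/\overline X_n\big)^2 .
\]
The expansion in \eqref{eq:main} is then equivalent to
$\vartheta_n-\vartheta=o_\Ps(n^{-1/4})$, so a rate for the descent cannot be bypassed
(see \cite[Theorem~3]{L15} for a general result of this kind).

Finally, the theorem is false if R.2 is deleted, even when all five assumptions of
\cite{BE23} are kept. The two that we have not needed ask that, near $\vartheta$, the
$Y_i$ be uniformly integrable with $\Es_iY_i=g(\vartheta_i)$ (A.2), and that
$g(u)=A(u-\vartheta)+o(|u-\vartheta|)$ for a Hurwitz matrix $A$ (A.4).

\begin{prop}\label{prop:CE}
There is a model with $p=1$, a smooth loglikelihood and a constant Fisher
information, in which A.1--A.5, R.1 and both alternatives of R.3 hold, but
$\sqrt n\,|\vartheta_n^*-\vartheta|\to\infty$ in probability for every $r\in(1/2,6/11)$.
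\end{prop}

The model is constructed in Appendix~\ref{app:CE}.

\section{Conclusion}

The efficiency of the corrected descent follows from a geometric series over the
second half of the run and from one Taylor inequality. Neither the general tightness
theory of stochastic approximation nor a uniform law of large numbers is required.
Independence of the observations is used in the recursion \eqref{eq:drift}, and
dependent samples are not treated here.

\appendix

\section{One-step procedure}\label{app:OS}

Write $\Delta_i=\vartheta_i-\vartheta$, $\I=\I(\vartheta)$, $b=\Es B(X_1)$ and
$B_n=\frac1n\sum_{i=1}^nB(X_i)$. Let $\lambda>0$ be the smallest eigenvalue of $\I$.
Fix $\rho>0$ so small that A.3 and R.2 apply and $2(b+L)\rho\le\lambda$.

\paragraph{Rate of the descent:}
On $\{|\Delta_i|\le\rho\}$, conditions R.1 and R.2 give
$|\Es_iY_i+\I\Delta_i|\le b|\Delta_i|^2$, because $X_{i+1}$ is independent of the past.
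Hence $2\langle\Delta_i,\Es_iY_i\rangle\le-\lambda|\Delta_i|^2$. The projection does not
increase the distance to $\vartheta\in K$, so that, on the same event,
\begin{equation}\label{eq:drift}
\Es_i|\Delta_{i+1}|^2\le\Es_i|\Delta_i+\gamma_iY_i|^2
\le(1-\lambda\gamma_i)|\Delta_i|^2+C\gamma_i^2 .
\end{equation}
Fix $n$ with $\lambda\gamma_n<1$ and put $m=\lceil n/2\rceil$. For $m\le i\le n$, let
\[
\Omega_i=\Big\{\max_{m\le j\le i}|\Delta_j|\le\rho\Big\},\qquad
v_i=\Es\big[|\Delta_i|^2\ind_{\Omega_i}\big].
\]
Multiply \eqref{eq:drift} by $\ind_{\Omega_i}$, which is known at time $i$, and take
expectations. Since $\Omega_{i+1}\subset\Omega_i$ and $\gamma_n\le\gamma_i\le2\gamma_n$,
we get $v_{i+1}\le(1-\lambda\gamma_n)v_i+4C\gamma_n^2$ for $m\le i<n$. Summing the
geometric series and using $r<1$,
\[
v_n\le\rho^2e^{-\lambda\gamma_n(n-m)}+4C\gamma_n/\lambda=O(n^{-r}).
\]
Thus $\Delta_n\ind_{\Omega_n}=O_\Ps(n^{-r/2})$ by Markov's inequality. By A.1,
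$\Ps(\Omega_n^c)\le\Ps(\sup_{j\ge n/2}|\Delta_j|>\rho)\to0$, and
Proposition~\ref{prop:SGD} follows.

\paragraph{Consistency:}
Almost surely, $|\Delta_n|\le\rho$ for all large $n$. Then $\I(\vartheta_n)$ is
invertible, as $L\rho<\lambda$, and \eqref{eq:OS} reads
\begin{equation}\label{eq:id}
\vartheta_n^*-\vartheta=\I(\vartheta_n)^{-1}\big(S_n(\vartheta)+R_n\big),\qquad
R_n=S_n(\vartheta_n)-S_n(\vartheta)+\I(\vartheta_n)\Delta_n .
\end{equation}
By R.2 and A.5,
\begin{equation}\label{eq:key}
|R_n|\le\|H_n+\I\|\,|\Delta_n|+(B_n+L)|\Delta_n|^2 .
\end{equation}
The strong law gives $S_n(\vartheta)\to0$, $H_n\to-\I$ and $B_n\to b$, while
$\Delta_n\to0$ and $\I(\vartheta_n)^{-1}\to\I^{-1}$ by A.1 and A.5. Therefore
$\vartheta_n^*\to\vartheta$ almost surely.

\paragraph{Asymptotic normality:}
Since $r>1/2$, Proposition~\ref{prop:SGD} gives $\Delta_n=o_\Ps(n^{-1/4})$. Under
R.3(a), Chebyshev's inequality gives more than
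\begin{equation}\label{eq:hess}
\|H_n+\I\|=O_\Ps(n^{-1/4}).
\end{equation}
So $R_n=o_\Ps(n^{-1/2})$ by \eqref{eq:key}. As
$\sqrt n\,S_n(\vartheta)\Longrightarrow\N(0,\I)$, Slutsky's lemma turns \eqref{eq:id}
into \eqref{eq:main}. This completes the proof in the setting of \cite{BE23}.

\paragraph{Extension to R.3(b):}
Only \eqref{eq:hess} has to be checked. We replace the derivative by a finite
difference, as in the usual proof of Landau's interpolation inequality. Let
$\Es|s(X_1,u)|^2\le\sigma^2$ near $\vartheta$, let $e$ be a coordinate vector, and put
$t=n^{-1/4}$ with $n$ large. By R.2,
\[
tH_ne=S_n(\vartheta+te)-S_n(\vartheta)+\varepsilon_n,\qquad
\Es|\varepsilon_n|\le bt^2 .
\]
Centering each term gives
$t\,\Es|(H_n+\I)e|\le2\sigma n^{-1/2}+2bt^2=2(\sigma+b)t^2$, and \eqref{eq:hess}
follows. \qed

\section{Counterexample}\label{app:CE}

We prove Proposition~\ref{prop:CE}. Below, $c$ denotes finite constants.

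\paragraph{Model:}
Let $\varphi:\R\to[0,1]$ be smooth, even, supported in $[-1,1]$ and not identically
zero. For $t\ge1$, define the plane curve
\[
\mu_t(u)=t\int_0^u\big(\cos\varphi(t^3v),\,\sin\varphi(t^3v)\big)\,dv,\qquad u\in\R.
\]
We observe $X=(T,Z)$, where $\Ps(T>t)=t^{-9/2}$ for $t\ge1$ and, given $T$, the vector
$Z$ has law $\N(\mu_T(u),I_2)$. Take $\vartheta=\vartheta_0=0$ and $K=[-1,1]$. Then
\[
s(X,u)=\langle\mu_T'(u),Z-\mu_T(u)\rangle,\qquad
\partial_us(X,u)=\langle\mu_T''(u),Z-\mu_T(u)\rangle-T^2 .
\]
The vector $\mu_T''(u)$ has norm $T^4|\varphi'(T^3u)|$. It vanishes unless
$0<T^3|u|<1$, in which case $|\mu_T(u)|\le1$. Hence, for $u\in K$,
\begin{equation}\label{eq:env}
|s(X,u)|\le T|Z|+T^2,\qquad
|\partial_us(X,u)|\le T^2+cT^4(1+|Z|)\ind_{\{0<T^3|u|<1\}} .
\end{equation}
The information is the constant $\I=\Es T^2$, and $H(X)=-T^2$. Since $\Es T^4<\infty$,
conditions R.1, R.3(a), R.3(b), A.2, A.3 and A.5 hold.

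\paragraph{Mean score:}
Let $\psi(y)=\int_0^1\big[1-\cos(\varphi(y)-\varphi(\tau y))\big]d\tau$. This function is
continuous and even, with $0\le\psi\le1/2$, $\psi(y)=O(y^2)$ and $\psi(1)>0$. We have
\[
g(u):=\Es s(X,u)=-\Es\langle\mu_T'(u),\mu_T(u)\rangle=-\big(\I-\beta(u)\big)u,
\qquad\beta(u)=\Es\big[T^2\psi(T^3u)\big]\in[0,\I/2].
\]
The substitution $y=t^3|u|$ gives, for some $\kappa\in(0,\infty)$,
\[
\beta(u)=\tfrac32|u|^{5/6}\int_{|u|}^\infty y^{-11/6}\psi(y)\,dy
\sim\kappa|u|^{5/6},\qquad u\to0 .
\]
So A.4 holds. Moreover
$\Es_i\vartheta_{i+1}^2\le(1-\I\gamma_i)\vartheta_i^2+c\gamma_i^2$. Hence
$\vartheta_i^2+c\sum_{j\ge i}\gamma_j^2$ is a nonnegative supermartingale and
$\sum_i\gamma_i\Es\vartheta_i^2<\infty$. The first fact makes $\vartheta_i^2$ converge
almost surely, and the second forces the limit to be zero. This is A.1.

\paragraph{Size of the iterates:}
We use the following scalar case of \cite[Theorem~2.2]{F68}. Let
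\[
U_{n+1}=(1-n^{-r}\Gamma_n)U_n+n^{-r}V_n+Q_n,\qquad 0<r<1,
\]
where $\Gamma_n$ and $V_{n-1}$ are known at time $n$, $\Es_nV_n=0$, $\Es_nV_n^2\le c$,
and $(V_n^2)$ is uniformly integrable. If, almost surely, $\Gamma_n\to\Gamma>0$,
$\Es_nV_n^2\to\Sigma$ and $n^{3r/2}Q_n\to0$, with constants $\Gamma$ and $\Sigma$, then
$n^{r/2}U_n\Longrightarrow\N(0,\Sigma/(2\Gamma))$.

Take $U_n=\vartheta_n$, $\Gamma_n=\I-\beta(\vartheta_n)$ and $V_n=Y_n-g(\vartheta_n)$.
Then $Q_n$ is the correction due to the projection, which is eventually zero by A.1.
The conditions on $V_n$ follow from \eqref{eq:env} and dominated convergence, and
$\Gamma=\Sigma=\I$. Therefore $n^{r/2}\vartheta_n\Longrightarrow\N(0,1/2)$.

\paragraph{Failure of the correction:}
For $0<|u|\le1$, \eqref{eq:env} gives
\[
\Es|\partial_us(X,u)|^2\le c+c\,\Es\big[T^8\ind_{\{T<|u|^{-1/3}\}}\big]\le c|u|^{-7/6}.
\]
It also gives $g'(u)=\Es\,\partial_us(X,u)$ by domination. Consequently
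\[
\Es\sup_K|S_n-g|\le\Es|S_n(0)|+\int_{-1}^1\Es|S_n'(u)-g'(u)|\,du
\le\frac c{\sqrt n}\Big(1+\int_{-1}^1|u|^{-7/12}du\Big),
\]
and \eqref{eq:OS} becomes
$\I\vartheta_n^*=\vartheta_n\beta(\vartheta_n)+O_\Ps(n^{-1/2})$. Now
$n^{11r/12}|\vartheta_n\beta(\vartheta_n)|$ converges in law to an almost surely positive
variable. If $r<6/11$, then $11r/12<1/2$, and $\sqrt n\,|\vartheta_n^*|\to\infty$ in
probability. \qed

\begin{thebibliography}{99}

\bibitem{RM51} Robbins, H., Monro, S.: A stochastic approximation method.
Ann. Math. Statist. \textbf{22}, 400--407 (1951)

\bibitem{C54} Chung, K.L.: On a stochastic approximation method.
Ann. Math. Statist. \textbf{25}, 463--483 (1954)

\bibitem{F68} Fabian, V.: On asymptotic normality in stochastic approximation.
Ann. Math. Statist. \textbf{39}, 1327--1332 (1968)

\bibitem{KY03} Kushner, H., Yin, G.: Stochastic Approximation and Recursive
Algorithms and Applications. Springer, New York (2003)

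\bibitem{LC56} Le Cam, L.: On the asymptotic theory of estimation and testing
hypotheses. In: Proc. Third Berkeley Symp. Math. Statist. Prob., vol.~1 (1956)

\bibitem{KM16} Kutoyants, Y.A., Motrunich, A.: On multi-step MLE-process for Markov
sequences. Metrika \textbf{79}, 705--724 (2016). arXiv:1601.08174

\bibitem{L15} Linke, Yu.Yu.: Asymptotic properties of one-step $M$-estimators based
on nonidentically distributed observations with applications to nonlinear regression
problems (in Russian). arXiv:1503.03393 (2015)

\bibitem{BE23} Brouste, A., Esstafa, Y.: One-step corrected projected stochastic
gradient descent for statistical estimation. arXiv:2306.05896 (2023)

\bibitem{NJLS09} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic
approximation approach to stochastic programming. SIAM J. Optim. \textbf{19},
1574--1609 (2009)

\bibitem{MHKC20} Mertikopoulos, P., Hallak, N., Kavis, A., Cevher, V.: On the almost
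sure convergence of stochastic gradient descent in non-convex problems.
arXiv:2006.11144 (2020)

\bibitem{BM11} Bach, F., Moulines, E.: Non-asymptotic analysis of stochastic
approximation algorithms for machine learning. In: Advances in Neural Information
Processing Systems, vol.~24 (2011)

\end{thebibliography}

\end{document}
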